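\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[sort&compress,numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tbeta}{\bar{\beta}}
\newcommand{\tdelta}{\bar{\delta}}

\title{Constant Speed Suffices: A Simpler Proof of the\\ Closed Form for $\beta$--$\delta$ Discounting Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-inconsistent agent revises its plan at every step and may give up a task that it has started. For progress-based tasks with a strictly convex power cost, Akagi and Kurashima expressed the trajectory of a $\beta$--$\delta$ discounting agent in closed form. Their proof solves two nested minimization problems, one by Jensen's inequality and one by H\"older's inequality. We prove the same theorem, for all $0<\beta,\delta\le1$ and with the same convention that an indifferent agent works, by one substitution and one tangent line. The substitution absorbs all discounting into the lengths of the time steps, after which the cheapest way to the goal is to move at constant speed. We also give a short proof of their threshold theorem for task abandonment, for any horizon of at least two steps. It yields both of their strict bounds on the threshold and dispenses with their three-case analysis.
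\end{abstract}

\section{Introduction}
People who work toward a deadline often do less than they had planned. A student may intend to finish a reading list this month, read little today in the expectation of reading more tomorrow, and eventually find that the remainder is no longer worth the effort. A standard model of such \emph{time inconsistency} is $\beta$--$\delta$ discounting \citep{phelps,laibson}, which gives weight $1$ to the present and weight $\beta\delta^k$ to a payoff $k\ge1$ steps ahead.

\citet{kleinberg} studied agents with this kind of bias on task graphs. \citet{akagi2024} introduced a model of progress-based tasks in which the trajectory can be computed exactly when $\delta=1$. The main theorem of \citet{delta} extends the formula to all $0<\delta\le1$, and their results on abandonment, goal setting, and reward scheduling all rest on it.

Their proof treats the two discount parameters separately. It first distributes work among the future steps, which involves $\delta$. It then divides work between the present and the future, which brings in $\beta$. This paper shows that the separation is unnecessary. Under a power cost, multiplying the cost of a step by a constant has the same effect as changing the length of that step. Present bias therefore only shortens the current step, and it needs no optimization of its own.

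We obtain the following proofs in the model of \citep{delta}:
\begin{itemize}
  \item \emph{Closed form progress.} We prove the main theorem \citep[Theorem~1]{delta} by a single minimization, using only that $v^\alpha$ lies above its tangent lines for $\alpha>1$. Each factor in the formula turns out to be a ratio of lengths of time.
  \item \emph{Task abandonment.} For horizons $T\ge2$, we prove the threshold theorem \citep[Theorem~2]{delta} from the monotonicity of one function of $\beta$. The two bounds on the threshold come from the two sides of $\frac{u}{1+u}\le\log(1+u)\le u$.
\end{itemize}
Both theorems are due to \citet{delta}; our contribution is their proofs. These are given in full in the appendix and use no result from earlier papers on the model.

\section{Related Work}
The $\beta$--$\delta$ discount function originates with \citet{phelps} and \citet{laibson}. An agent that repeatedly chooses a cheapest plan and carries out only its first step is the subject of \citet{kleinberg}. Progress-based tasks, together with the case $\delta=1$ of the closed form and of the abandonment threshold, come from \citet{akagi2024}. \citet{akagi2025} use a variational principle to treat various discount functions in continuous time, and \citet{akagi2026} continue the continuous-time study. The theorems considered here concern discrete time.

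The closest work is \citep{delta}, which contains the only earlier proofs for general $\delta$ that we know of. We keep several of its ingredients. On the future steps, our step lengths are proportional to its Jensen weights. We follow it in passing from a one-step rule to the trajectory by a monotone stopping test, and in studying abandonment through ratios of consecutive test values. The tangent-line argument is also classical: it is the textbook proof of Jensen's inequality (see, e.g., \citep{hlp}), and it expresses the familiar rule that an optimal allocation equalizes marginal costs. Section~\ref{sec:comparison} states what changes.

\section{Model}
\subsection{Progress-based Task}
A task consists of a horizon $T\in\mathbb Z_{>0}$, a goal $\theta>0$, and a reward $R>0$. We write $x_t$ for the progress after step $t$, with $x_0=0$. The reward is paid if $x_T\ge\theta$. Advancing by $\Delta\ge0$ in one step costs $c(\Delta)=\Delta^\alpha$, where $\alpha>1$. Moving backward is excluded by setting $c(\Delta)=+\infty$ for $\Delta<0$.

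\subsection{Model Definition}
Let $0<\beta,\delta\le1$. At step $t\in\{1,\dots,T\}$, a \emph{plan} is a real sequence $(y_t,\dots,y_T)$. With $y_{t-1}\coloneqq x_{t-1}$, its perceived cost is
\begin{equation}\label{eq:cost}
  \mathcal C_t
  = c(y_t-y_{t-1})+\sum_{i=t+1}^T\beta\delta^{i-t}c(y_i-y_{i-1})
    -\beta\delta^{T-t+1}R\cdot\mathbf 1[y_T\ge\theta].
\end{equation}
The agent selects a plan that minimizes $\mathcal C_t$, sets $x_t=y_t$, and plans afresh at the next step. A tie between reaching and missing the goal is resolved in favor of reaching it. This is the convention used in the proof in \citep{delta}, and it accounts for the strict inequality in Theorem~\ref{thm:main}.

\subsection{Closed Form Progress}
Put
\[
  \tbeta\coloneqq\beta^{\frac1{\alpha-1}},\qquad
  \tdelta\coloneqq\delta^{\frac1{\alpha-1}},\qquad
  S_k\coloneqq\sum_{i=1}^k\tdelta^i,
\]
where empty sums are $0$ and empty products are $1$. Define
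\begin{align}
  W_t&\coloneqq S_{T-t}+\tbeta\tdelta^{T-t+1},\qquad
  p_t\coloneqq\frac{S_{T-t}}{W_t} &&(1\le t\le T),\label{eq:Wp}\\
  q_t&\coloneqq W_{t+1}^{1-\alpha}\prod_{i=1}^tp_i^\alpha &&(0\le t\le T-1).\label{eq:q}
\end{align}

\begin{theorem}[{\citealp[Theorem~1]{delta}}]\label{thm:main}
Let $t^*$ be the first $t\in\{0,\dots,T-1\}$ with $q_t>R/\theta^\alpha$, and let $t^*=T$ if there is none. Then
\[
  x_t=\theta\Biggl(1-\prod_{i=1}^{\min\{t,t^*\}}p_i\Biggr)
  \qquad(0\le t\le T).
\]
\end{theorem}

The proof in Appendix~\ref{app:main} gives each quantity a meaning. At step $t$, the agent plans like an agent without discounting who has $W_t$ units of time left, of which $S_{T-t}$ lie after the current step. If it works, it plans to move at constant speed, so the fraction of the remaining work that it postpones is $p_t=S_{T-t}/W_t$. After $t$ such steps, finishing appears to cost $\theta^\alpha q_t$ in units of the reward. The agent stops as soon as this exceeds $R$.

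\section{Task Abandonment}
By Theorem~\ref{thm:main}, the agent starts the task and leaves it unfinished exactly when $0<t^*<T$.

\begin{definition}[\citealp{akagi2024,delta}]
For fixed $\alpha$ and $T$, the pair $(\beta,\delta)$ is \emph{Task-Abandonment Inducing} (TAI) if $0<t^*<T$ for some goal $\theta$ and reward $R$.
\end{definition}

The bounds on the threshold involve two functions of $\beta$, which we write in terms of $\tbeta$:
\begin{align*}
  h_1(\beta)&\coloneqq\left(\frac{(\alpha-1)(1-\tbeta)}{\tbeta}\right)^{\alpha-1}
    &&\text{for }\ 1-1/\alpha\le\tbeta\le1,\\
  h_2(\beta)&\coloneqq\left(\frac{(\alpha-1)(1-\tbeta)}{\tbeta\,(1-\alpha(1-\tbeta))}\right)^{\alpha-1}
    &&\text{for }\ \sqrt{1-1/\alpha}\le\tbeta\le1.
\end{align*}
On these ranges, each fraction has a decreasing nonnegative numerator and an increasing positive denominator. It equals $1$ at the left endpoint and $0$ at the right endpoint. Thus $h_1^{-1}(\delta)$ and $h_2^{-1}(\delta)$ are well defined and lie in $(0,1)$ for every $\delta\in(0,1]$.

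\begin{theorem}[{\citealp[Theorem~2]{delta}}]\label{thm:tai}
Fix $\alpha>1$, $T\ge2$, and $\delta\in(0,1]$. The set of $\beta\in(0,1]$ for which $(\beta,\delta)$ is TAI is an interval $(0,\beta_0)$, and
\[
  h_1^{-1}(\delta)<\beta_0<h_2^{-1}(\delta).
\]
\end{theorem}

The hypothesis $T\ge2$ is implicit in \citep{delta}. It cannot be dropped, because $0<t^*<T$ is impossible for $T=1$. The threshold $\beta_0$ may depend on $\alpha$ and $T$ as well as on $\delta$.

\section{Comparison to Previous Proofs}\label{sec:comparison}
We compare our arguments with Appendices A and B of the arXiv version of \citep{delta}.

\paragraph{Closed Form Progress}
The earlier proof fixes $y_t$ and minimizes over the future steps by Jensen's inequality. It then minimizes over $y_t$ by H\"older's inequality, applied to vectors built from fractional powers of $\beta$, $\delta$, and $S_{T-t}$. Finally, it solves the equality condition for $y_t$ and rearranges the minimum value into a stopping test.

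We give the current step a length along with the others, and we scale the lengths so that the discount on the reward factors out. The second minimization, H\"older's inequality, and the equation for $y_t$ then disappear. The step taken is speed times length, and the stopping test appears directly in its final form. The earlier proof is already elementary, and ours still relies on convexity. The gain is that an argument as long as its first stage now does the work of both stages.

\paragraph{Task Abandonment}
The earlier proof begins by locating the maximum of $(q_t)$. To do so, it differentiates an auxiliary function and determines the shape of the sequence in three ranges of $\beta$. A second lemma then shows that $q_{T-1}/q_0$ crosses $1$ once as $\beta$ varies.

We never need to locate the maximum. Every ratio $q_t/q_0$ with $t\ge1$ decreases in $\beta$, so the largest of them does too. It remains only to estimate this maximum at two values of $\beta$. The intervention results of \citep{delta} do use the shape of $(q_t)$, and Remark~\ref{rem:shape} recovers the property they need in a few lines.

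\section{Conclusion}
Under a power cost, discounting amounts to a change in the lengths of the time steps. This reduces the closed form of \citet{delta} to the optimality of constant speed. For $T\ge2$, their abandonment threshold and both of its bounds then follow from monotonicity in $\beta$ and the standard estimates for the logarithm.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Consider a step $t$ at which the gap $g\coloneqq\theta-x_{t-1}$ is positive. Give the remaining steps the lengths
\[
  w_t\coloneqq\tbeta\tdelta^{T-t+1},\qquad
  w_i\coloneqq\tdelta^{T-i+1}\quad(t<i\le T),
\]
whose sum is $W_t$. Describe a plan of finite cost by its speeds $v_i\ge0$, where $y_i-y_{i-1}=w_iv_i$. For each $i\ge t$, the discount factor of step $i$ in \eqref{eq:cost} times $w_i^{\alpha-1}$ equals $\beta\delta^{T-t+1}$. Hence
\begin{equation}\label{eq:clock}
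  \frac{\mathcal C_t}{\beta\delta^{T-t+1}}
  =\sum_{i=t}^Tw_iv_i^\alpha-R\cdot\mathbf 1\Biggl[\,\sum_{i=t}^Tw_iv_i\ge g\Biggr].
\end{equation}

Among plans that miss the goal, standing still is the unique best one, with value $0$. For a plan that reaches the goal, the tangent line to $v^\alpha$ at $s\coloneqq g/W_t$ gives
\[
  \sum_{i=t}^Tw_iv_i^\alpha
  \ \ge\ \sum_{i=t}^Tw_i\bigl(s^\alpha+\alpha s^{\alpha-1}(v_i-s)\bigr)
  \ \ge\ W_ts^\alpha=g^\alpha W_t^{1-\alpha}.
\]
The constant-speed plan $v_i\equiv s$ reaches the goal and attains this bound. By strict convexity, no other plan does both. Its first step leaves the gap $(W_t-w_t)s=p_tg$. So step $t$ multiplies the gap by $p_t$ if
\begin{equation}\label{eq:test}
  g^\alpha W_t^{1-\alpha}\le R,
\end{equation}
and leaves it unchanged otherwise.

If \eqref{eq:test} has held at steps $1,\dots,t$, the gap is therefore $\theta\prod_{i=1}^tp_i$. For $t<T$ this is positive, and the test at step $t+1$ reads $\theta^\alpha q_t\le R$. By induction, the test holds at steps $1,\dots,t^*$, which proves the formula for $t\le t^*$. If $t^*<T$, the test fails at step $t^*+1$. It then fails at every later step, because the gap stays the same while the remaining time shrinks:
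\[
  W_t-W_{t+1}=(1-\tbeta+\tbeta\tdelta)\,\tdelta^{T-t}>0\qquad(1\le t<T).
\]
Thus $x_t=x_{t^*}$ for all $t\ge t^*$.
\end{proof}

\begin{remark}
The same proof applies to any positive discount function $D(k)$ for which $D(k+1)/D(k)$ is nondecreasing, which is the condition of (weakly) decreasing impatience \citep{prelec}. With $n=T-t+1$, take
\[
  w_{t+k}=\bigl(D(n)/D(k)\bigr)^{\frac1{\alpha-1}}\quad(0\le k<n),\qquad
  W_t=\sum_{i=t}^Tw_i,\qquad p_t=1-\frac{w_t}{W_t}.
\]
Then \eqref{eq:clock} holds with $D(n)$ in the denominator. Moreover, $D(n)/D(k)\ge D(n-1)/D(k-1)$ for $1\le k<n$, so termwise comparison gives $W_t>W_{t+1}$. Hence Theorem~\ref{thm:main} holds with these $W_t$ and $p_t$, and with $q_t$ defined by \eqref{eq:q}.
\end{remark}

\section{Proof of Theorem~\ref{thm:tai}}\label{app:tai}
\begin{proof}
We have $0<t^*<T$ exactly when $q_0\le R/\theta^\alpha<\max_{1\le t<T}q_t$. Since $R/\theta^\alpha$ can be any positive number, $(\beta,\delta)$ is TAI if and only if
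\[
  M(\beta)\coloneqq\max_{1\le t<T}\frac{q_t}{q_0}>1.
\]
For $1\le t<T$, put $z_t\coloneqq\tdelta^{T-t}/S_{T-t}$, which lies in $(0,1]$ and does not depend on $\beta$. By \eqref{eq:Wp} and \eqref{eq:q},
\begin{equation}\label{eq:ratio}
  \frac{q_{t-1}}{q_t}
  =\frac{W_t}{S_{T-t}}\left(\frac{W_{t+1}}{S_{T-t}}\right)^{\alpha-1}
  =\bigl(1+\tbeta\tdelta z_t\bigr)\bigl(1-(1-\tbeta)z_t\bigr)^{\alpha-1}.
\end{equation}
Both factors are positive, continuous, and strictly increasing in $\beta\in(0,1]$. Hence every $q_t/q_0$ with $t\ge1$ is continuous and strictly decreasing in $\beta$, and so is $M$.

Recall that $\frac u{1+u}\le\log(1+u)\le u$ for $u>-1$, with strict inequalities for $u\ne0$. Apply this to $u=\tbeta\tdelta z_t>0$ and to $u=-(1-\tbeta)z_t$, and use $z_t\le1$ in the denominators. This gives
\[
  \frac{\tbeta\tdelta}{1+\tbeta\tdelta}-\frac{(\alpha-1)(1-\tbeta)}{\tbeta}
  \ <\ \frac1{z_t}\log\frac{q_{t-1}}{q_t}
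  \ <\ \tbeta\tdelta-(\alpha-1)(1-\tbeta).
\]
At $\beta=h_1^{-1}(\delta)$, the right-hand side is zero. So $q_t>q_{t-1}$ for every $t$, and $M>1$. The left-hand side equals
\[
  \frac{\tbeta\tdelta\,(1-\alpha(1-\tbeta))-(\alpha-1)(1-\tbeta)}{\tbeta\,(1+\tbeta\tdelta)},
\]
which is zero at $\beta=h_2^{-1}(\delta)$. There $q_t<q_{t-1}$ for every $t$, and $M<1$. As $M$ is continuous and strictly decreasing, it equals $1$ at a unique point $\beta_0$. This point satisfies $h_1^{-1}(\delta)<\beta_0<h_2^{-1}(\delta)$, and $M(\beta)>1$ exactly when $\beta<\beta_0$.
\end{proof}

\begin{remark}\label{rem:shape}
The intervention results of \citep{delta} use the identity $\max_{0\le j\le t}q_j=\max\{q_0,q_t\}$, which also follows from \eqref{eq:ratio}. Write $\log(q_{t-1}/q_t)=\varphi(z_t)$, where
\[
  \varphi(z)\coloneqq\log(1+\tbeta\tdelta z)+(\alpha-1)\log\bigl(1-(1-\tbeta)z\bigr).
\]
The function $\varphi$ is concave on $[0,1]$ and vanishes at $0$, so once it is negative it stays negative. Also, $z_t=1/\sum_{i=0}^{T-t-1}\tdelta^{-i}$ increases with $t$. Thus once $(q_t)$ rises it keeps rising, which gives the identity.
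\end{remark}

\end{document}
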